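\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\done}{\hfill$\square$}
\begin{document}
\title{A Short Proof of the Large Deviation Property of Recurrence Times for $\phi$-Mixing Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Bansal proved that the normalized logarithm of the recurrence time deviates from the entropy rate with exponentially small probability, for stationary finite-alphabet sources that are exponentially $\phi$-mixing and have exponential rates for entropy. We derive their theorem directly from the definitions, by counting words and applying the mixing inequality once. Repeating the count block by block shows that $\phi$-mixing at any rate suffices, with no assumption of exponential rates for entropy.
\end{abstract}

\section{Introduction}
For a stationary ergodic source over a finite alphabet, let $R_n$ be the distance one must look back to find a copy of the block $X_1^n$. Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW} showed that $\frac1n\log R_n$ converges to the entropy rate $H$. Later, Kontoyiannis~\cite{Kon} bounded $R_n$ from above through the probability of the block, and from below through its conditional probability given the past.

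Jain and Bansal~\cite[Theorem 5]{JB} proved that a deviation of $\frac1n\log R_n$ from $H$ by more than $\epsilon$ has exponentially small probability, provided the source is exponentially $\phi$-mixing and has exponential rates for entropy. Following them, we call such an upper bound the large deviation property. Their proof rests on Kim's exponential approximation, with error terms, to the law of $R_n$ given $X_1^n$~\cite{Kim}. It needs three further estimates: on the error in that approximation, on its parameter, and on the probability of self-overlapping words.

Coutinho, Rousseau and Saussol~\cite{CRS} then obtained an analogue for returns to balls in dynamical systems. Abadi, Amorim, Chazottes and Gallo~\cite{AACG} found exact exponents for equilibrium states of potentials with summable variation, again by exponential approximation. Cuneo and Raqu\'epas~\cite{CR} proved a full large deviation principle under decoupling assumptions, using a geometric approximation of waiting times. The last two works reach finer conclusions than~\cite{JB}, under different hypotheses.

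In this paper we prove the theorem of~\cite{JB} without approximating the law of $R_n$. Once the past is known, the event $R_n\le m$ says that $X_1^n$ belongs to a list of at most $m$ words. If we ignore the first few letters, mixing lets us forget the past, and a list much shorter than $2^{nH}$ has small probability. Overlapping and non-overlapping returns are treated together, and none of the four estimates above is needed.

Several ingredients are known. The upper tail is the argument of Wyner and Ziv from Kac's lemma~\cite{Kac}; its availability is noted in~\cite[Remark 7]{JB}. The observation that, given the past, each value of $R_n$ corresponds to at most one word is due to Kontoyiannis~\cite{Kon}; see also D\k{e}bowski~\cite[Lemma 2]{Deb}. This is the closest antecedent of our proof. Leaving a gap in order to apply mixing is a standard device. The simplification comes from applying it once to the whole list, so that the mixing error is not multiplied by $m$. We also show, by a separate iteration, that every $\phi$-mixing source has the large deviation property.

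Section II fixes the notation. Section III states the theorems, and Section IV proves them. Section V treats the entropy estimator of~\cite{JB}, and Section VI concludes.

\section{Preliminaries}
Throughout, $X=\{X_i\}_{i\in\mathbb Z}$ is a stationary ergodic process with entropy rate $H$ over a finite alphabet $\A$, with $|\A|\ge2$. We write $\log$ for the logarithm to base $2$, $X_i^j=X_i\cdots X_j$, and $\sigma_i^j$ for the sigma field generated by $X_i^j$. For $l\ge1$ let
\begin{equation}\label{phi}
\phi(l)=\sup\,|P(B\mid U)-P(B)|,
\end{equation}
where the supremum is over $B\in\sigma_l^\infty$ and $U\in\sigma_{-\infty}^0$ with $P(U)>0$. The process is \emph{$\phi$-mixing} if $\phi(l)\to0$. It is \emph{exponentially $\phi$-mixing} if $\phi(l)\le Ce^{-cl}$ for some $C,c>0$.

For $\delta>0$ let $A_n^{(\delta)}$ be the set of words $w\in\A^n$ with
$$2^{-n(H+\delta)}\le P(X_1^n=w)\le 2^{-n(H-\delta)},$$
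and put $r(\delta,n)=P(X_1^n\notin A_n^{(\delta)})$. The lower bound in this definition gives $|A_n^{(\delta)}|\le2^{n(H+\delta)}$.

\smallskip\noindent
{\bf Definition}~\cite{Shields}{\bf:} $X$ has \emph{exponential rates for entropy} if for each $\delta>0$ there is $k(\delta)>0$ such that $r(\delta,n)\le e^{-k(\delta)n}$ for all large $n$.

\smallskip
The recurrence time and the match length are
\begin{align*}
R_n&=\inf\{j\ge1: X_1^n=X_{1-j}^{n-j}\},\\
L_m&=\sup\big(\{0\}\cup\{n\ge1:R_n\le m\}\big).
\end{align*}
Since $R_n$ is nondecreasing in $n$, we have $R_n>m$ if and only if $L_m<n$.

The \emph{prediction of the shift $j$} is the word $Y_j$ formed by the first $n$ letters of the periodic sequence $X_{1-j}^0X_{1-j}^0\cdots$. It is a function of the past, even when $j<n$.

\smallskip\noindent
{\bf Observation 1:} $X_1^n=X_{1-j}^{n-j}$ if and only if $X_1^n=Y_j$.

Indeed, each side says that $X_t=X_{t-j}$ for $t=1,\dots,n$.

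\smallskip\noindent
{\bf Lemma 1:} For every $W\subseteq\A^n$ and every real $t>0$,
$$P(R_n>t)\le P(X_1^n\notin W)+|W|/t.$$
This is a weak form of Kac's lemma. Its short proof is in the Appendix.

\section{Main Theorems}
The first two theorems hold for all $\epsilon>0$ and $n\ge1$, with no assumption on the decay of $\phi$ or $r$.

\smallskip\noindent
{\bf Theorem 1:}
$$P\big(R_n>2^{n(H+\epsilon)}\big)\le r(\epsilon/2,n)+2^{-n\epsilon/2}.$$

\noindent
{\bf Theorem 2:} $P\big(R_n\le2^{n(H-\epsilon)}\big)\le\eta(\epsilon,n)$, where
$$\eta(\epsilon,n)=r(\epsilon/2,n)+2^{-n\epsilon/4}
+\phi\Big(\Big\lceil\frac{n\epsilon}{4\log|\A|}\Big\rceil\Big).$$
Adding the two bounds gives the main theorem of~\cite{JB}.

\smallskip\noindent
{\bf Theorem 3 (Jain and Bansal):} Let $X$ be exponentially $\phi$-mixing with exponential rates for entropy. For every $\epsilon>0$ there are $I(\epsilon)>0$ and $N(\epsilon)$ such that
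\begin{equation}\label{ldp}
P\Big(\Big|\frac{\log R_n}{n}-H\Big|>\epsilon\Big)\le2e^{-I(\epsilon)n}
\quad\forall\,n\ge N(\epsilon).
\end{equation}

The next theorem weakens the hypotheses. It is not used in the proof of Theorem 3.

\smallskip\noindent
{\bf Theorem 4:} Let $X$ be $\phi$-mixing. For every $\epsilon>0$ there are $f(\epsilon),g(\epsilon)>0$ such that, for all large $n$,
\begin{align}
P\big(R_n>2^{n(H+\epsilon)}\big)&\le e^{-f(\epsilon)n},\label{up}\\
P\big(R_n\le2^{n(H-\epsilon)}\big)&\le e^{-g(\epsilon)n}.\label{low}
\end{align}
In particular, (\ref{ldp}) holds with $I=\min\{f,g\}$.

\smallskip\noindent
{\bf Corollary 1:} Let $X$ be $\phi$-mixing and $\epsilon>0$. For all large $m$,
$$P\Big(\frac{\log m}{L_m}>H+\epsilon\Big)\le e^{-f(\epsilon/2)\frac{\log m}{H+\epsilon}},$$
and, if $\epsilon<H$,
$$P\Big(\frac{\log m}{L_m}<H-\epsilon\Big)\le e^{-g(\epsilon)\frac{\log m}{H-\epsilon}}.$$

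\noindent
{\bf Remark 1:} The lower-tail bound in~\cite[Theorem 4]{JB} is stated under exponential $\phi$-mixing alone, although its proof also uses exponential rates for entropy. Inequality (\ref{low}) establishes it as stated. Also, \cite{JB} assumes mixing in both directions of time, whereas we need only the direction in (\ref{phi}).

\section{Proofs}
\noindent
{\bf Proof of Theorem 1:} Apply Lemma 1 with $W=A_n^{(\epsilon/2)}$ and $t=2^{n(H+\epsilon)}$. \done

\smallskip\noindent
{\bf Proof of Theorem 2:} Let $S\subseteq\A^n$ satisfy $|S|\le2^{n(H-\epsilon)}$, and put $l=\lceil n\epsilon/(4\log|\A|)\rceil$. Let $S'\supseteq S$ consist of the words in $\A^n$ that agree with some word of $S$ at all positions $\ge l$. Then
$$|S'|\le|\A|^{l-1}|S|\le2^{n(H-3\epsilon/4)}.$$
For every $U\in\sigma_{-\infty}^0$ with $P(U)>0$,
\begin{equation}\label{list}
\begin{split}
&P(X_1^n\in S\mid U)\overset{(a)}{\le}P(X_1^n\in S')+\phi(l)\\
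&\qquad\overset{(b)}{\le}r(\epsilon/2,n)+|S'|\,2^{-n(H-\epsilon/2)}+\phi(l)\\
&\qquad\le\eta(\epsilon,n).
\end{split}
\end{equation}
Step $(a)$ is (\ref{phi}) for the event $\{X_1^n\in S'\}\in\sigma_l^\infty$. Step $(b)$ splits $S'$ into its words outside and inside $A_n^{(\epsilon/2)}$.

Now let $m=\lfloor2^{n(H-\epsilon)}\rfloor$. If $m=0$ there is nothing to prove. Otherwise, condition on the value of $X_{1-m}^0$. This fixes the list $S=\{Y_1,\dots,Y_m\}$, and by Observation 1, $R_n\le m$ exactly when $X_1^n\in S$. Apply (\ref{list}) and average over the values of $X_{1-m}^0$. \done

\smallskip\noindent
{\bf Proof of Theorem 3:} Under the hypotheses, every term in the bounds of Theorems 1 and 2 decays exponentially in $n$. Thus (\ref{ldp}) holds with any positive
$$I(\epsilon)<\min\Big\{k(\epsilon/2),\ \frac{\epsilon\ln2}{4},\ \frac{c\,\epsilon}{4\log|\A|}\Big\}.$$
This proves the theorem of Jain and Bansal. \done

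\smallskip\noindent
{\bf Remark 2:} The theorem in~\cite{JB} asserts only that some positive exponent exists, and ours is not optimized. In particular, an intermediate estimate there has a super-exponentially small term in place of the $2^{-n\epsilon/2}$ in Theorem 1.

\smallskip\noindent
{\bf Proof of Theorem 4:} We cut the sequence into blocks of a large fixed length $b$ and condition on one block at a time. The corresponding result for bounded averages, exponential convergence under $\phi$-mixing at any rate, is known~\cite{Sch,BS}. The only outside fact we use is the Shannon--McMillan theorem~\cite{Shields}: for a stationary ergodic source over a finite alphabet, $r(\delta,b)\to0$ as $b\to\infty$, for each $\delta>0$.

\emph{Lower tail.} We follow the number of shifts whose predictions have been correct so far. If $\epsilon>H$, the event in (\ref{low}) is empty. So assume $\epsilon\le H$, and put $\rho=(H-\epsilon)/(H-\epsilon/2)\in[0,1)$. Since $\eta(\epsilon/2,b)\to0$, we can fix $b$ such that $\eta=\eta(\epsilon/2,b)$ satisfies
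$$\theta:=2^\rho\big(\tfrac12+\eta\big)<1.$$
Put $K=2^{b(H-\epsilon/2)}$ and $s=1/\log K>0$, so that $K^s=2$. Let $m=\lfloor2^{n(H-\epsilon)}\rfloor$ and
$$M_i=\#\{1\le j\le m: X_t=X_{t-j}\text{ for }1\le t\le ib\}.$$
Then $m=M_0\ge M_1\ge\cdots$.

Condition on $X_{1-m}^{ib}$. By Observation 1, with the origin moved to $ib$, each of the $M_i$ surviving shifts predicts one word for the next $b$ letters. It survives again exactly when that prediction is right. At most $K$ words are predicted by more than $M_i/K$ of these shifts. By stationarity and (\ref{list}), with $(\epsilon/2,b)$ in place of $(\epsilon,n)$, the next block is one of these words with conditional probability at most $\eta$. In all other cases $M_{i+1}\le M_i/K$. Hence
$$E[M_{i+1}^s]\le\big(\tfrac12+\eta\big)E[M_i^s].$$
Let $q=\lfloor n/b\rfloor$. If $R_n\le m$, then $M_q\ge1$. Since $m^s\le2^{\rho n/b}\le2^{\rho q+1}$, we obtain
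$$P(R_n\le m)\le E[M_q^s]\le m^s\big(\tfrac12+\eta\big)^q\le2\theta^q.$$
As $b$ is fixed, this proves (\ref{low}).

\emph{Upper tail.} We construct a set $W$ for Lemma 1 by the standard count of words built mostly from typical blocks~\cite{Shields}. Fix $\delta\in(0,1)$ with $\delta(2+\log|\A|)<\epsilon/2$. Choose $l$ with $\phi(l)\le\delta/4$, and then a new $b$ with $r(\delta,b)\le\delta/4$ and $2|\A|^{l-1}\le2^{b\delta}$.

Let $G$ consist of the words in $\A^b$ that agree with some word of $A_b^{(\delta)}$ at all positions $\ge l$. Then $G$ is nonempty and $2|G|\le2^{b(H+2\delta)}$. By (\ref{phi}) and stationarity, a block lies outside $G$ with conditional probability at most $\delta/2$, given the preceding blocks.

Now let $q=\lceil n/b\rceil$, and let $Z$ count those of the $q$ blocks of $X_1^{qb}$ that lie outside $G$. Successive conditioning gives $E[2^Z]\le(1+\delta/2)^q\le e^{\delta q/2}$, so
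$$P(Z>\delta q)\le(\sqrt e/2)^{\delta q}.$$
Let $W$ be the set of $n$-letter prefixes of the words in $\A^{qb}$ having at most $\delta q$ blocks outside $G$. Choosing the positions of those blocks, and then the contents of all blocks, gives
$$|W|\le2^q|G|^q|\A|^{b\delta q}\le2^{qb(H+2\delta+\delta\log|\A|)}.$$
Since $qb<n+b$, this is at most $2^{n(H+\epsilon/2)}$ for large $n$. Lemma 1 then yields
$$P\big(R_n>2^{n(H+\epsilon)}\big)\le(\sqrt e/2)^{\delta q}+2^{-n\epsilon/2}.$$
As $\sqrt e<2$, this proves (\ref{up}). \done

\smallskip\noindent
{\bf Proof of Corollary 1:} For the first bound take $n=\lceil(\log m)/(H+\epsilon)\rceil$. The event in question implies $L_m<n$, hence $R_n>m$. For large $m$ we have $m\ge2^{n(H+\epsilon/2)}$, so (\ref{up}) applies with $\epsilon/2$.

For the second bound take $n=\lceil(\log m)/(H-\epsilon)\rceil$. The event implies $L_m\ge n$, hence $R_n\le m\le2^{n(H-\epsilon)}$, and (\ref{low}) applies. \done

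\section{Estimator for Entropy}
Let $T$ be the shift and let $Q(n)$ be a sequence of positive integers. The estimator introduced in~\cite{JB} is
$$J_n=\frac1{Q(n)}\sum_{i=1}^{Q(n)}\frac{\log R_n(T^iX)}{n}.$$
With Theorem 4, the union bound used there covers all $\phi$-mixing sources.

\smallskip\noindent
{\bf Proposition 1:} If $X$ is $\phi$-mixing and $\log Q(n)=o(n)$, then $P(|J_n-H|>\epsilon)$ decays exponentially for each $\epsilon>0$, and $J_n\to H$ almost surely.

\smallskip\noindent
{\bf Proof:} If an average is farther than $\epsilon$ from $H$, so is one of its terms. By stationarity and Theorem 4,
$$P(|J_n-H|>\epsilon)\le2Q(n)e^{-I(\epsilon)n}$$
for large $n$. This bound decays exponentially, and the Borel--Cantelli lemma gives almost sure convergence. \done

\section{Conclusion}
The theorem of Jain and Bansal follows from two counts. Each word contributes at most $1/t$ to the probability that $R_n>t$, and $m$ shifts predict at most $m$ words. Applied to blocks, the same counts give the large deviation property for every stationary $\phi$-mixing source over a finite alphabet. The argument does not identify the best exponents, which are known under other hypotheses~\cite{AACG,CR}.

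\section*{Appendix}
\noindent
{\bf Proof of Lemma 1:} Fix $w\in W$ and let $m=\lfloor t\rfloor$. Say that $w$ occurs at $i$ if $X_{i+1}^{i+n}=w$. Let $E_i$ be the event that $w$ occurs at $i$ but at none of $i-m,\dots,i-1$. The events $E_0,\dots,E_m$ are disjoint and, by stationarity, equally likely. Therefore
$$P(X_1^n=w,\ R_n>t)=P(E_0)\le\frac1{m+1}<\frac1t.$$
Sum over $w\in W$ and add $P(X_1^n\notin W)$. \done

\end{document}
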